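# Influence Graph Summarization with a Linear Flow Budget: Tight Approximation under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—An influence graph summarization groups the nodes into at most $k$ clusters and displays at most $l$ flows between them. Earlier algorithms form the clusters as if every flow were displayed and discard flows afterwards. We ask how well the displayed flows themselves can be optimized. For $k\ge3$ and $m=\min(k,l)$, we give a randomized polynomial-time algorithm with approximation ratio $O(\sqrt{m/\log 2m})$ on all nonnegatively weighted graphs without self-links. Conversely, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show for all sufficiently large fixed $k,l$ that every polynomial-time summarization algorithm has ratio $\Omega(m/\sqrt{l\log m})$. Under these assumptions the optimal ratio is $\Theta(\sqrt{l/\log l})$ whenever $l=O(k)$, which includes the customary setting $l=2k$.**

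## I. Introduction

A drawing of an influence graph has room for few boxes and few arrows. The Influence Graph Summarization (IGS) problem of Shi et al. [1]–[3] has a budget for each: $k$ clusters and $l$ flows. Its objective is the total rate of the displayed flows.

The analysis in [1] covers the full problem, $l=k^2$, and links it to eigenvector centrality. Smaller budgets are handled by keeping the $l$ largest flows of a full solution, on the empirical ground that about $2k$ flows carry most of the total. This leaves a question open. *When only $l$ flows count, how close to the optimum can an efficient algorithm get?*

Our answer has three parts.

First (*filtering*), solving the full problem is not enough. For $l=2k$, filtering an exactly optimal full solution can lose a factor $(k-1)/4$ (Section III-C).

Second (*approximation*), a semidefinite program gives ratio $O(\sqrt{m/\log2m})$ for every $k\ge3$ and every $l$, where $m=\min(k,l)$ (Section IV). The ratio is independent of the size of the graph. The algorithm replaces the single centrality score of a node by a signature of $\Theta(\log m)$ bits.

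Third (*optimality*), for $l=O(k)$ this ratio cannot be improved by more than a constant factor, assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Section V). The lower bound already holds on acyclic influence graphs of depth two.

## II. Related Work

IGS was introduced in [2], [3], where matrix factorization is followed by link pruning. The case for pruning in [2] concerns squared flow rates. The instance-dependent guarantee of [1] concerns $l=k^2$. Later work developed the visualization of the summaries [4].

The rate of one flow is the directed density of Kannan and Vinay [5], which Charikar [6] maximized by linear programming. Displaying the best single flow gives ratio $O(l)$, and we know of no better earlier worst-case guarantee for general $l$. Approximation algorithms for co-clustering [7] minimize an error, and kernel clustering [8] fixes the pattern between clusters in advance. In IGS both the pattern and the cluster sizes are chosen by the algorithm.

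The closest result in spirit is the $\Theta(q/\log q)$ threshold for binary constraint problems over an alphabet of size $q$, under the Unique Games Conjecture [9], [10]. There too, a semidefinite program gains a logarithmic factor that matches the behavior of weakly correlated noise. That objective has no normalization by cluster size.

Our algorithm uses Krivine's rounding [11], [12], the shifting technique [13], and Maurey's sampling argument [14]. Our reduction follows the tuple construction of Raghavendra and Steurer [15] and the rerandomization idea of Raghavendra, Steurer and Tulsiani [16]. Its analysis adapts the standard proof of the level-one inequality [17]. We need a bound on squared rates at correlation $1/\sqrt{\log m}$, and we prove it directly.

## III. Preliminaries

### A. Key Notations and Concepts

The graph has node set $V$, with $|V|=n$, and rational link weights $a_{uv}\ge0$, with $a_{uu}=0$. The *flow rate* between nonempty sets is

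$$r(S,T)=\frac{\sum_{u\in S,v\in T}a_{uv}}{\sqrt{|S||T|}}.$$

We write $\log$ for the logarithm to base two.

TABLE I. Notations.

| Symbol | Definition |
|---|---|
| $k,\ l$ | cluster and flow budgets, $3\le k\le n$, $1\le l\le k^2$ |
| $m,\ d$ | $\min(k,l)$ and $\lfloor l/m\rfloor$, so that $1\le d\le m$ |
| $W$ | optimum of Problem 1 |
| $r^*$ | maximum of $r(S,T)$ over nonempty $S,T\subseteq V$ |
| $\theta,\ s$ | $\lfloor m^{1/20}\rfloor$ and $\lfloor\frac14\log\theta\rfloor$ |

### B. IGS Problem

PROBLEM 1: PARTIAL IGS

**Given:** the weights $a_{uv}$ and the budgets $k,l$.

**Compute:** a *$(k,l)$-summarization*, that is, a partition of $V$ into at most $k$ clusters and a set $E$ of at most $l$ ordered pairs of clusters, with loops allowed.

**By maximizing** its *value* $\sum_{(S,T)\in E}r(S,T)$.

An algorithm has *ratio* $\lambda$ if, with probability at least $2/3$, it outputs a summarization of value at least $W/\lambda$.

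The formulation in [1] asks for exactly $k$ clusters. Our results hold for that version too when $k\le n/2$. Indeed, each cluster can shed up to half of its members, chosen at random, as singletons. This reaches $k$ clusters and preserves in expectation a quarter of every flow between distinct clusters. The solutions constructed in both of our theorems use only such flows.

### C. Partial IGS vs. Full IGS

Take the nodes of a $k\times k$ grid. Link distinct nodes with weight $1$ if they lie in the same row, and with weight $1/k$ otherwise. This graph is regular, so every partition into $k$ equal clusters attains the upper bound $k\lambda_1$ of [1] on the full objective. Here $\lambda_1$ is the largest eigenvalue.

In particular, the rows and the columns are both optimal full summarizations. The $k$ loops of the rows have total rate $k(k-1)$. Every flow of the columns has rate below $2$, so their best $2k$ flows have total rate below $4k$. The full objective cannot distinguish two pictures whose displayed values differ by a factor $(k-1)/4$.

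### D. Two Basic Tools

A *block system* consists of a family of disjoint *sources*, a family of disjoint *targets*, and a set of source–target pairs called flows. A source may overlap a target. The value of the system is the total rate of its flows.

*Lemma 1 (Cleanup):* Suppose a block system has at most $k$ sources, at most $k$ targets, at most $l$ flows, and value $X$. It can be converted in polynomial time into a $(k,l)$-summarization without loops whose value is at least $X/128$ with probability at least $1/128$. In particular, $r^*\le128W$.

*Lemma 2 (Single Flow, after [6]):* For nonnegative vectors $p,q$,

$$\sum_{u,v}a_{uv}\min(p_u,q_v)\le r^*\Big(\sum_up_u\sum_vq_v\Big)^{1/2}.$$

A pair attaining $r^*$ can be found in polynomial time.

*Proof:* See Appendix A.

## IV. Approximating Partial IGS

*Theorem 1 (Performance Guarantee):* Problem 1 has a randomized algorithm with ratio $O(\sqrt{m/\log2m})$ and running time polynomial in the input size. The budgets $k,l$ are part of the input.

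Since $r^*\ge W/l\ge W/m^2$, Lemmas 1 and 2 prove the theorem for bounded $m$. For the rest of this section, $m$ exceeds a sufficiently large absolute constant.

The proof has two stages. At the cost of a factor $\sqrt m$, an optimal summarization becomes a feasible point of a convex program. Rounding that point with $s$ bits per node then recovers a factor $\sqrt s$.

### A. Spread Embeddings

An *embedding* assigns Euclidean vectors $f_u,g_u$ to each node $u$. Put $z_{uv}=\langle f_u,g_v\rangle$. The *value* of the embedding is $\sum a_{uv}z_{uv}$. The *level* of a nonzero vector is the least number $2^i$, $i\in\mathbb Z$, that is at least its length.

Call a pair $(\alpha,\beta)$ *admissible* if $\theta^2\le\alpha,\beta\le m/\theta$ and $\alpha\beta\le l$.

*Definition 1 (Spread Embedding):* An embedding is $(\alpha,\beta)$-*spread* if it satisfies the following conditions.

- (E1) $\|f_u\|^2,\|g_v\|^2\le1/\theta$ and $z_{uv}\ge0$ for all $u,v$.
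- (E2) $\sum_u\|f_u\|^2\le\alpha$ and $\sum_v\|g_v\|^2\le\beta$.
- (E3) $\sum_{u,v}z_{uv}^2\le\alpha\beta/\theta$.
- (E4) The $f_u$ have at most $\alpha/\theta$ distinct levels, the $g_v$ have at most $\beta/\theta$, and all levels are at least $1/n$.

The squared length of a vector plays the role of an inverse cluster size. Condition (E3) says that a typical pair of vectors is nearly orthogonal, which will let us display few flows. Condition (E4) is needed because each level in use costs at least one cluster.

*Lemma 3 (Spread Witness):* There is an $(\alpha,\beta)$-spread embedding of value at least $W/(32\sqrt m)$, where $(\alpha,\beta)$ is admissible and is, up to order, one of

$$\Big(\frac d\theta,\frac m\theta\Big),\quad\Big(\frac m{\theta^2},\frac m{\theta^2}\Big),\quad\Big(d\theta^2,\frac m{\theta^2}\Big),\quad\Big(\theta^7,\frac{md}{\theta^7}\Big).\tag{1}$$

*Proof:* See Appendix B.

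### B. Semidefinite Relaxation

Let $D$ be the set of powers of two in $[1/n,\,2/\sqrt\theta]$. It has at most $2n$ subsets, so we can enumerate the sets $I,J\subseteq D$ of levels used by the witness. Here $|I|\le\alpha/\theta$ and $|J|\le\beta/\theta$.

Introduce vectors $f_{ux}$ for $x\in I$ and $g_{vy}$ for $y\in J$, and write

$$p_{ux}=\|f_{ux}\|^2,\quad q_{vy}=\|g_{vy}\|^2,\quad f_u=\sum_xxf_{ux},\quad g_v=\sum_yyg_{vy}.$$

The program $\mathrm{SDP}(\alpha,\beta,I,J)$ maximizes the value of $(f,g)$ subject to (E2), (E3), and

$$\begin{gathered}p_{ux},q_{vy}\le1,\qquad 0\le\langle f_{ux},g_{vy}\rangle\le2\min(p_{ux},q_{vy}),\\ f_{ux}\perp f_{ux'}\ \ (x\ne x'),\qquad g_{vy}\perp g_{vy'}\ \ (y\ne y').\end{gathered}\tag{2}$$

This is a semidefinite program in the Gram matrix, since (E3) is a second-order cone constraint.

The witness gives a feasible point. Set $f_{ux}=f_u/x$ when $x$ is the level of $f_u$ and $f_{ux}=0$ otherwise, and do the same for $g$. All nonzero $p_{ux},q_{vy}$ then lie in $(1/4,1]$, which implies the upper bound on inner products in (2).

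For the right guess we can therefore compute a feasible solution of value

$$\sigma\ge W/(40\sqrt m).\tag{3}$$

As usual, we suppress the exponentially small errors in numerical linear algebra and Gaussian sampling.

The computed solution may have too many levels, because the $p_{ux}$ can be arbitrarily small. The next lemma repairs this.

*Lemma 4 (Level Reduction):* From a feasible solution satisfying (3), one can sample in polynomial time an embedding $(f',g')$ with the following properties. It always satisfies (E2), has squared lengths at most $6/\theta$, and has at most $\alpha/\sqrt\theta$ and $\beta/\sqrt\theta$ levels on its two sides. Moreover, with $z'_{uv}=\langle f'_u,g'_v\rangle$,

$$\mathbb E\sum a_{uv}z'_{uv}\ge\sigma/16,\qquad\mathbb E\sum(z'_{uv})^2\le2\alpha\beta/s^2.$$

*Proof:* See Appendix C.

### C. Algorithm

We use the following form of Krivine's rounding [11], [12]. Given two finite families of vectors $\xi_u,\xi'_v$ of length at most one, one can sample in polynomial time signs $\varepsilon_u,\varepsilon'_v\in\{\pm1\}$ such that

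$$\mathbb E[\varepsilon_u\varepsilon'_v]=\kappa\langle\xi_u,\xi'_v\rangle\quad\text{for all }u,v,\qquad\kappa=\tfrac2\pi\ln(1+\sqrt2).$$

The usual statement is for unit vectors. Shorter vectors can be padded with private coordinates.

Let $x_u,y_v$ be the levels of $f'_u,g'_v$, ignoring zero vectors. Apply the rounding independently $s$ times to the vectors $f'_u/x_u$ and $g'_v/y_v$. Each vector receives a *signature* of $s$ signs. Define the agreement score

$$Z_{uv}=s^{-1/2}\sum_{h=1}^s\varepsilon_{u,h}\varepsilon'_{v,h}.$$

A *source cell* consists of all nodes whose $f'$-vectors have a given level and signature. *Target cells* are defined from $g'$ in the same way.

For each $j\in\{1,2,4,\dots\}$ with $j\le2\sqrt s$, build a block system $\mathcal B_j$ as follows.

1. Cut each cell of level $x$ into *full* pieces of $(jx)^{-2}$ nodes and at most one shorter remainder. The pieces are the sources and targets.
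2. If $j=1$, select all source–target pairs. Otherwise select the pairs with $|Z|>j/2$. This is well defined because $Z$ is constant on each pair of pieces.
3. Keep the $l$ selected pairs of largest rate.

Thus a stricter test on agreement pays for finer clusters.

*Lemma 5 (Signature Rounding):* Each $\mathcal B_j$ has at most $k$ sources and at most $k$ targets. If (3) holds, then with probability $\Omega(n^{-3})$ some $\mathcal B_j$ has value $\Omega(W\sqrt{s/m})$.

*Proof:* See Appendix D.

```
Algorithm 1: Signature Rounding ~ SR(A, k, l)
Input : A (link weights), k, l (budgets)
Output: a (k,l)-summarization
find the best single flow; clean it up O(1) times     // Lemmas 2, 1
if m is large then
  for each admissible (α,β) from (1), in either order, do
    for all I, J ⊆ D with |I| ≤ α/θ and |J| ≤ β/θ do
      solve SDP(α, β, I, J)
      repeat Θ(n^3) times
        sample (f', g')                               // Lemma 4
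        draw signatures and build every B_j           // Lemma 5
        clean up every B_j                            // Lemma 1
return the best summarization found
```

For the right guess, each repetition produces value $\Omega(W\sqrt{s/m})$ with probability $\Omega(n^{-3})$. Since $s=\Theta(\log m)$, this proves Theorem 1. ■

## V. Hardness of Partial IGS

### A. Problem

Identify a regular weighted graph $H$ on $V_H$ with its symmetric stochastic matrix. In this section, $\mu$ denotes uniform probability measure, and norms and inner products are taken with respect to it.

*Hypothesis (SSEH [15], [16]):* For every $\eta>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish.

- YES: some $S$ with $\mu(S)=\delta$ has $\langle1_S,H1_S\rangle\ge(1-\eta)\delta$.
- NO: every $S$ with $\mu(S)=\delta$ has $\langle1_S,H1_S\rangle\le\eta\delta$.

We may assume that $\delta|V_H|$ is an integer and is at least two. We may also assume $\delta\le2\eta$, because a random set of measure $\delta$ has $\mathbb E\langle1_S,H1_S\rangle\ge\delta^2/2$.

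*Theorem 2 (Matching Lower Bound):* Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $c,m_0>0$ such that, for every fixed $k,l$ with $m\ge m_0$, no randomized polynomial-time algorithm for Problem 1 has ratio $c\,m/\sqrt{l\log m}$. This holds even for acyclic graphs of depth two in which one node reaches all others.

### B. Reduction and Analysis

Set

$$b=\lfloor(m-1)/2\rfloor,\quad\gamma=m^{-2},\quad\Lambda=\ln(e/\gamma),\quad\rho=\Lambda^{-1/2},$$
$$\epsilon=\gamma^2/5,\quad M=\lceil240b/\epsilon^2\rceil,\quad\eta=\epsilon/M^2.$$

Take $\delta$ from SSEH, and let $R=\lfloor1/(4\delta)\rfloor$ and $t=\lceil\rho R\rceil$. For large $m$ we have $1/8\le R\delta\le1/4$ and $t\le2\rho R\le R/2$.

Let $\mathcal X=V_H\times[b]$, and call the second coordinate the *color*. The walk $H$ acts on $\mathcal X$ by moving the first coordinate and preserving the color.

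Define a random step on $\mathcal X^R$ as follows. Choose $t$ distinct entries of the current tuple at random, and move each independently by $H$. Place the results in random distinct positions of a new tuple. Fill its other positions with independent uniform elements. The transition matrix $P$ of this step is symmetric and stochastic.

The influence graph consists of a root and two copies of $\mathcal X^R$, called left and right. The root links to each left node with weight $|\mathcal X|^{-R}$. A left node $\omega$ links to a right node $\omega'$ with weight $P(\omega,\omega')$. Since $R$ is constant, the construction takes polynomial time. For a left set $S$ and a right set $T$,

$$r(S,T)=\langle1_S,P1_T\rangle/\sqrt{\mu(S)\mu(T)}.$$

*Lemma 6 (Planted Flows):* In the YES case, the optimum is at least $b(\rho/32-\gamma)$, even after any set of right nodes of measure below $\gamma$ is deleted.

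*Proof:* See Appendix E.

*Lemma 7 (Dispersion):* In the NO case, every $T\subseteq\mathcal X^R$ satisfies $\|P1_T\|^2\le C_0(\mu(T)^2+\gamma^2)$, where $C_0=e^{40}$.

*Proof:* See Appendix F.

Lemma 7 does not exclude tiny sets with large flow rates, and such sets count fully in the IGS objective. We deal with them by deleting those that the algorithm finds.

*Proof of Theorem 2:* Consider any summarization of the graph, possibly after some right nodes have been deleted. The links from the root contribute at most $1$.

Let $\mathcal T$ be the family of nonempty right parts of the targets of displayed flows, so that $|\mathcal T|\le m$. Put $Q(T)=\|P1_T\|^2/\mu(T)$. Restricting sources to their left parts and targets to their right parts can only increase the contribution of the remaining links.

The left parts are disjoint. By Bessel's inequality, the squared rates into $T$ sum to at most $Q(T)$. By Cauchy–Schwarz, the value is therefore at most

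$$1+\Big(l\sum_{T\in\mathcal T}Q(T)\Big)^{1/2}.\tag{4}$$

Call $T$ *sticky* if $\mu(T)<\gamma$ and $Q(T)\ge1/m$. In the NO case, Lemma 7 gives $Q(T)\le2C_0\mu(T)$ whenever $\mu(T)\ge\gamma$. If no member of $\mathcal T$ is sticky, then (4) is at most

$$B=1+\sqrt{(2C_0+1)l}.$$

Suppose an algorithm has ratio less than $b(\rho/32-\gamma)/B$. Make its failure probability exponentially small by repetition. Start with $\Delta=\emptyset$, and repeatedly run the algorithm on the graph with the right nodes in $\Delta$ deleted.

1. If the returned value is at most $B$, answer NO.
2. Otherwise, if no member of $\mathcal T$ is sticky, answer YES.
3. Otherwise, add one sticky member to $\Delta$. Answer YES if now $\mu(\Delta)\ge\gamma$, and continue if not.

There are at most $|\mathcal X|^R$ rounds. In the YES case, Lemma 6 shows that with high probability Step 1 never answers NO.

In the NO case, Step 2 never answers YES. If Step 3 did, then $\Delta$ would be a disjoint union of sticky sets $T_i$ with $\gamma\le\mu(\Delta)<2\gamma$. Since $P$ is nonnegative, Lemma 7 would give

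$$\frac\gamma m\le\sum_i\|P1_{T_i}\|^2\le\|P1_\Delta\|^2\le5C_0\gamma^2.$$

This is false for $m>5C_0$.

The procedure thus decides an NP-hard problem in randomized polynomial time. Finally, $b(\rho/32-\gamma)/B=\Omega(m/\sqrt{l\log m})$. ■

## VI. Analytical Evaluation

### A. Performance Comparison

If $l\le Ck$ for a constant $C$, then $m=\Theta(l)$, and the two theorems give the threshold $\Theta(\sqrt{l/\log l})$ under the assumptions of Theorem 2. Table II shows the case $l=2k$. The same theorems show that $\Theta(\sqrt{k/\log k})$ is the best guarantee in terms of $k$ alone when $l$ is unrestricted.

TABLE II. Worst-case ratios for $l=2k$.

| Method | Ratio |
|---|---|
| Optimal full summarization, then filtering | $\Omega(k)$, with adverse tie-breaking |
| Best single flow [6] | $O(k)$ |
| Algorithm 1 | $O(\sqrt{k/\log k})$ |
| Any polynomial-time algorithm (assumptions of Theorem 2) | $\Omega(\sqrt{k/\log k})$ |

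### B. Algorithm Complexity

Algorithm 1 solves $O(n^2)$ semidefinite programs, each on $O(n\log n)$ vectors. It is far slower than the near-linear heuristics of [1], and its constants are large. Our results are asymptotic and concern the worst case. We make no claim about performance on citation data.

## VII. Conclusion

The flow budget changes what IGS asks for. The full objective sees only the size of the cluster containing each node, whereas the displayed objective also depends on which nodes share a cluster. For $k\ge3$ we obtained ratio $O(\sqrt{m/\log2m})$ at every budget. We showed that this is optimal for $l=O(k)$, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. When $l$ is much larger than $k$, our two bounds differ by a factor of order $\sqrt{l/k}$, and we do not determine the threshold there.

## Appendix A: Proof of Lemmas 1 and 2

*Proof of Lemma 1:* Keep $\lfloor(k-1)/2\rfloor\ge k/4$ random sources, or all of them if there are fewer. Independently do the same for targets. Mark each node left or right by a fair coin. Intersect the kept sources with the left nodes and the kept targets with the right nodes. Put all remaining nodes in one cluster, and discard empty sets.

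Since $a_{uu}=0$, each nonzero term $a_{uv}/\sqrt{|S||T|}$ survives with probability at least $1/64$. Its denominator does not increase. The sum of the surviving original terms lies in $[0,X]$ and has mean at least $X/64$, which gives the claim. ■

*Proof of Lemma 2:* Let $S_\tau=\{u:p_u>\tau\}$ and $T_\tau=\{v:q_v>\tau\}$. The left side equals

$$\int_0^\infty r(S_\tau,T_\tau)\sqrt{|S_\tau||T_\tau|}\,d\tau,$$

where empty sets contribute zero. By Cauchy–Schwarz, this is at most $\max_\tau r(S_\tau,T_\tau)\sqrt{\sum p_u\sum q_v}$.

To find $r^*$, guess the sizes $i,j$ of an optimal pair. Maximize the left side subject to $\sum p_u\le i$ and $\sum q_v\le j$ by linear programming. The optimum is at least $r^*\sqrt{ij}$, so some threshold pair attains $r^*$. ■

## Appendix B: Proof of Lemma 3

The best $md$ flows of an optimal summarization form a block system with at most $m$ sources, at most $m$ targets, and value at least $W/2$.

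Call a set *small* if it has at most $m^2$ nodes, and *large* otherwise. Divide the flows into four classes by the kinds of their two ends. Keep the best class, whose value is $W_0\ge W/8$. Definition 1 is symmetric under exchanging the two sides, so we may exclude the class with large sources and small targets.

We use two constructions. In both, unassigned vectors are zero.

**Flat construction** with parameters $\phi,\psi$. Retain $t$ sources and $t'$ targets, and fix a unit vector $e$. For $u$ in a retained source $S$ and $v$ in a retained target $T$, put

$$f_u=\sqrt{\phi/|S|}\,e,\qquad g_v=\sqrt{\psi/|T|}\,e.$$

The sums in (E2) are $t\phi$ and $t'\psi$, and the sum in (E3) is their product. The value is at least $\sqrt{\phi\psi}$ times the total rate of the retained flows.

**Star construction** with parameter $t$, where $\theta\le t\le m$ and $\alpha\beta=md$. Divide the flows leaving each source into as few bundles of at most $d$ flows as possible. There are at most $2m$ bundles. Keep the best $t$, or all if there are fewer. They have at most $t$ sources and at most $td$ flows, and they carry at least a fraction $t/(2m)$ of the value.

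Take orthonormal vectors $e_S$ for these sources. For $u\in S$ and $v\in T$, put

$$f_u=\sqrt{\frac{\alpha}{t|S|}}\,e_S,\qquad g_v=\sqrt{\frac{\beta}{td|T|}}\sum_{S:(S,T)\text{ kept}}e_S.$$

Then (E2) holds, and $\sum z_{uv}^2\le\alpha\beta/t$ gives (E3). The value is $\sqrt m/t$ times the total kept rate, hence at least $1/(2\sqrt m)$ times the value we started from. Also $\|f_u\|^2\le\alpha/|S|$ and $\|g_v\|^2\le\beta/|T|$, so (E1) is automatic for large sets.

In each case below, every nonzero squared length is at least $1/(m|S|)$, where $S$ is the source or target containing the node. Thus all levels are at least $1/n$. A side consisting of small sets has $O(\log m)\le\theta$ levels, so it satisfies (E4). On any side, the number of levels is at most the number of retained sets. We use $\theta^{20}\le m$ throughout.

*Case 1: small sources and $d\ge\theta^6$.* Take $(\alpha,\beta)=(d/\theta,\,m/\theta)$. Use the flat construction with all sources, the best $\lfloor m/\theta^2\rfloor$ targets, $\phi=d/(\theta m)$, and $\psi=1/\theta$. The sums in (E2) are at most $\alpha$ and $\beta/\theta^2$, and there are at most $\beta/\theta$ targets. The value is at least

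$$\frac{\sqrt d}{\theta\sqrt m}\cdot\frac{W_0}{2\theta^2}\ge\frac{W_0}{2\sqrt m}.$$

*Case 2: both sides large and $d>m/\theta^4$.* Take $\alpha=\beta=m/\theta^2$, so that $\alpha\beta<md$. Keep the best $\lfloor m/\theta^3\rfloor$ sources, and then that many of the best targets. Use the flat construction with $\phi=\psi=1/\theta$. Both sums in (E2) are at most $\alpha/\theta^2$, and each side has at most $\alpha/\theta$ sets. The value is at least $W_0/(4\theta^7)\ge W_0/(4\sqrt m)$.

*Case 3: both sides large and $d\le m/\theta^4$.* Use the star construction with $t=\theta$ and $(\alpha,\beta)=(d\theta^2,\,m/\theta^2)$. There are at most $\theta\le\alpha/\theta$ sources and at most $\theta d\le\beta/\theta$ targets.

*Case 4: small sources, large targets, and $d<\theta^6$.* Use the star construction with $t=\theta^8$ and $(\alpha,\beta)=(\theta^7,\,md/\theta^7)$. Here $\|f_u\|^2\le\alpha/t=1/\theta$, and there are at most $\theta^8d\le\beta/\theta$ targets.

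*Case 5: both sides small and $d<\theta^6$.* Take $(\alpha,\beta)=(md/\theta^7,\,\theta^7)$. Call a target *heavy* if it receives more than $md/\theta^8$ flows. There are at most $\theta^8$ heavy targets.

If the other targets carry value at least $W_0/2$, apply the star construction to their flows with $t=m$. Then $\|f_u\|^2\le d/\theta^7\le1/\theta$ and $\|g_v\|^2\le\beta/\theta^8=1/\theta$.

Otherwise, apply the flat construction to all sources and the heavy targets, with $\phi=\theta^{-7}$ and $\psi=\theta^{-2}$. The sums in (E2) are at most $\alpha$ and $\beta/\theta$. The value is at least $W_0/(2\theta^{9/2})\ge W_0/(2\sqrt m)$.

In every case the pair is admissible, (E1)–(E4) hold, and the value is at least $W_0/(4\sqrt m)\ge W/(32\sqrt m)$. ■

## Appendix C: Proof of Lemma 4

Let $K=m^8$ and $L=s^2$. The value $\sigma$ is a sum of nonnegative terms $a_{uv}xy\langle f_{ux},g_{vy}\rangle$.

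**Discarding unbalanced terms.** Fix $x,y$. If $p_{ux}\le q_{vy}/K$, then (2) bounds the inner product by $2\min(p_{ux},q_{vy}/K)$. Orthogonality and (E2) give $x^2\sum_up_{ux}\le\alpha$ and $y^2\sum_vq_{vy}\le\beta$. By Lemma 2, such terms contribute at most $2r^*\sqrt{\alpha\beta/K}$.

The same bound holds for the terms with $q_{vy}\le p_{ux}/K$. Summing over $x,y$, all these terms contribute at most

$$4m^3r^*/\sqrt K\le512W/m\le\sigma/2.$$

**Windows.** Partition $(0,\infty)$ into windows $(\tau/K^2,\tau]$, where $\tau$ runs either over the even powers or over the odd powers of $K$. Two numbers within a factor less than $K$ share a window in at least one of these two partitions. Hence one partition retains terms of total value at least $\sigma/4$ inside common windows. Fix that partition, and consider only windows containing some $p_{ux}$ or $q_{vy}$.

Let $f_u^\tau$ be the sum of the $xf_{ux}$ with $p_{ux}$ in window $\tau$. Define $g_v^\tau$ likewise, and let $z^\tau_{uv}=\langle f_u^\tau,g_v^\tau\rangle$. Then

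$$0\le\sum_\tau z^\tau_{uv}\le z_{uv},\qquad\sum_\tau\sum_{u,v}a_{uv}z^\tau_{uv}\ge\sigma/4.$$

Set

$$w_\tau=\max\Big\{\min(\tau,1),\ \frac1\alpha\sum_u\|f_u^\tau\|^2,\ \frac1\beta\sum_v\|g_v^\tau\|^2\Big\}.$$

Only windows with $\tau\le K$ occur, so $\sum_\tau\min(\tau,1)\le2$. With orthogonality and (E2), this gives $\sum_\tau w_\tau\le4$.

**Sampling.** Fill $L$ mutually orthogonal slots independently. In each slot, choose window $\tau$ with probability $w_\tau/4$ and use the vectors $f_u^\tau/\sqrt{Lw_\tau}$ and $g_v^\tau/\sqrt{Lw_\tau}$. With the remaining probability use zero vectors. Let $f',g'$ be the direct sums over the slots.

Condition (E2) follows from the definition of $w_\tau$. The bound on lengths follows from

$$\|f_u^\tau\|^2\le\min(\tau,1)\sum_{x\in D}x^2\le6w_\tau/\theta$$

and its analogue for $g$.

We have $\mathbb Ez'_{uv}=\frac14\sum_\tau z^\tau_{uv}$, which proves the bound on the expected value. By Cauchy–Schwarz, $\sum_{u,v}(z^\tau_{uv})^2\le\alpha\beta w_\tau^2$. Independence of the slots and (E3) now give

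$$\mathbb E\sum(z'_{uv})^2\le\sum z_{uv}^2+\frac1L\sum_\tau\frac{w_\tau}4\alpha\beta\le\frac{2\alpha\beta}L.$$

Finally, $\|f'_u\|^2$ is a sum of at most $L|I|$ terms, indexed by a slot and an $x\in I$. For each index, the nonzero values of the term lie in an interval that is independent of $u$ and has endpoint ratio $K^2$. The sum is within a factor $L|I|$ of its largest term. The number of levels is therefore

$$O\big(L|I|\log(K^2L|I|)\big)=O(|I|\log^3m)\le\alpha/\sqrt\theta.$$

The argument for $g'$ is the same. ■

## Appendix D: Proof of Lemma 5

**Pieces.** We have $\sum x_u^2\le4\alpha$ and $j^2x_u^2\le96s/\theta\le1$. The prescribed piece sizes are thus positive integers. There are at most $2^s\alpha/\sqrt\theta\le\alpha/s$ source cells.

On a full source piece, $\sum x_u^2=j^{-2}$. The number of source pieces is therefore at most

$$4j^2\alpha+\alpha/s\le17s\alpha\le k.$$

The same statements hold for targets, with $\beta$ in place of $\alpha$.

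**Number of selected pairs.** Define

$$N=1+\frac1{\alpha\beta}\sum_{u,v}x_u^2y_v^2Z_{uv}^4,\qquad Y=\sum_{u,v}a_{uv}x_uy_v|Z_{uv}|.$$

At most $34\alpha\beta$ pairs involve a remainder. For $j=1$ there are at most $16\alpha\beta$ pairs of full pieces. For $j\ge2$, the number of selected pairs of full pieces is at most

$$j^4\sum x_u^2y_v^2\,\mathbf 1[|Z_{uv}|>j/2]\le16\sum x_u^2y_v^2Z_{uv}^4.$$

So at most $50\alpha\beta N\le50lN$ pairs are selected. The best $l$ of them retain at least a fraction $1/(50N)$ of the selected value.

**Value.** Let $X_j$ be the total rate selected for $j$. Each link $uv$ inside a selected pair contributes at least $j^2a_{uv}x_uy_v$ to $X_j$. Since $|Z_{uv}|\le\sqrt s$,

$$|Z_{uv}|\le1+\sum_{j\ge2}j\,\mathbf 1[|Z_{uv}|>j/2].$$

Thus $Y\le\sum_jX_j/j\le2\max_jX_j$. Some $\mathcal B_j$ consequently has value at least $Y/(100N)$.

**Moments.** Condition on $(f',g')$, and let $\nu_{uv}=\kappa z'_{uv}/(x_uy_v)\in[-1,1]$. Then $\mathbb EZ_{uv}=\sqrt s\,\nu_{uv}$. The centered variable $Z_{uv}-\sqrt s\,\nu_{uv}$ is a normalized sum of independent centered signs, so its fourth moment is at most $7$. Hence $\mathbb EZ_{uv}^4\le8(s^2\nu_{uv}^2+7)$.

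Removing the conditioning and using Lemma 4, we obtain

$$\mathbb EY\ge Y_0:=\kappa\sqrt s\,\sigma/16,\qquad\mathbb EN\le1+8(2+7\cdot16)<1000.$$

The variable $Y-Y_0N/2000$ has mean at least $Y_0/2$. It never exceeds $n^2\sqrt s\,r^*\le128n^2\sqrt s\,W$. By (3) and $m\le n$, it is positive with probability $\Omega(n^{-3})$. In that event,

$$\frac Y{100N}\ge\frac{Y_0}{2\cdot10^5}=\Omega\big(W\sqrt{s/m}\big).\qquad■$$

## Appendix E: Proof of Lemma 6

Let $S$ be the set given by the YES case, and call the elements of $S\times[b]$ *special*. Let $B_c$ consist of the tuples with exactly one special entry, that entry having color $c$. These sets are disjoint and have equal measure, so $\mu(B_c)\le1/b$.

Take one step of $P$ from a uniform tuple. A given moved entry is special at both ends with probability at least $(1-\eta)\delta$. Independently, the other $2R-2$ entries of the two tuples are all nonspecial with probability at least $1-2R\delta\ge1/2$. The resulting events are disjoint for the $t$ moved entries, and each puts both tuples in the same $B_c$. Therefore

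$$\sum_c\langle1_{B_c},P1_{B_c}\rangle\ge t\delta/4\ge\rho/32.$$

Deleting right nodes of measure below $\gamma$ reduces this sum by at most $\gamma$. Display the flow from the left copy of each $B_c$ to what remains of its right copy, and put all other nodes in one cluster. This uses at most $2b+1\le k$ clusters and at most $b\le l$ flows. Its value is at least $b(\rho/32-\gamma)$. ■

## Appendix F: Proof of Lemma 7

We first prove a level-one inequality for the NO case.

*Claim:* Let $R/2\le R'\le R$, and let $\varphi:\mathcal X^{R'}\to[0,1]$ be symmetric with mean $p$. Define $h(\xi)=\mathbb E[\varphi\mid\xi_1=\xi]-p$. Then

$$R'\|Hh\|^2\le4p^2\ln(e/p)+\gamma^2,\tag{5}$$

where the first term is zero if $p=0$.

*Proof of the claim:* We may assume $p>0$. We have $|h|\le1$ and $\mathbb Eh=0$. The functions $h(\xi_i)$ are mutually orthogonal projections of $\varphi$, so $\|h\|^2\le1/R'$.

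Put $\psi=Hh$, $U=\{|\psi|>\epsilon\}$, and $U'=\{|h|>\epsilon/2\}$. We treat $U$ and its complement separately.

*Large values.* By Chebyshev's inequality, $\mu(U\cup U')\le5/(\epsilon^2R')\le80\delta/\epsilon^2$. The projection of $U\cup U'$ to $V_H$ has measure at most $b$ times this. It is therefore covered by $M$ sets of $\lfloor\delta|V_H|/2\rfloor$ vertices each. Any two of these sets lie in a common set of measure $\delta$. The NO condition gives

$$\langle1_U,H1_{U'}\rangle\le M^2\eta\delta=\epsilon\delta.$$

Everywhere we have $|\psi|\le\epsilon/2+H1_{U'}$. On $U$ this implies $\psi^2\le|\psi|\le2H1_{U'}$. Hence

$$R'\|\psi1_U\|^2\le2R\epsilon\delta\le\epsilon.$$

*Small values.* Let $\psi_0=\psi(1-1_U)$ and $\chi=H\psi_0-\mathbb E\psi_0$. Then

$$\mathbb E\chi=0,\qquad|\chi|\le2\epsilon,\qquad\|\chi\|\le\|\psi_0\|,\qquad\langle\chi,h\rangle=\|\psi_0\|^2.$$

Put $\Sigma=\sum_i\chi(\xi_i)$ and $v=R'\|\psi_0\|^2=\mathbb E[\varphi\Sigma]$. We may assume $v>0$.

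For $0<\lambda\le1/(2\epsilon)$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda\Sigma}\le e^{\lambda^2v}$. Apply Jensen's inequality under the density $\varphi/p\le1/p$. With $\ell=\ln(e/p)$, it gives

$$\lambda v/p\le\lambda^2v+\ell.$$

If $\sqrt{\ell/v}\le1/(2\epsilon)$, take $\lambda=\sqrt{\ell/v}$ to get $v\le4p^2\ell$. Otherwise take $\lambda=1/(2\epsilon)$. Then $\lambda^2v\le\ell$, and so $v\le4\epsilon p\ell\le4\epsilon$.

Adding the two parts and using $5\epsilon=\gamma^2$ proves (5). ■

*Proof of Lemma 7:* Let $f$ be the average of $1_T$ over all permutations of the positions, so that $Pf=P1_T$. Define $F_j(\omega_1,\dots,\omega_j)$ as the expectation of $f$ when its first $j$ arguments are independent $H$-neighbors of $\omega_1,\dots,\omega_j$ and its other arguments are uniform.

Each $F_j$ is symmetric and takes values in $[0,1]$. For independent uniform $\omega_i$, the $F_j$ form a martingale with $F_0=\mu(T)$.

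Fix $j<t$ and condition on $\omega_1,\dots,\omega_j$. Averaging the first $j$ arguments of $f$ over $H$-neighbors leaves a symmetric function $\varphi$ of $R-j\ge R/2$ arguments, with mean $F_j$. In the notation of the claim, the next increment is $(Hh)(\omega_{j+1})$.

The function $p^2\ln(e/p)$ is increasing on $[0,1]$. Considering $p\le\gamma$ and $p>\gamma$ separately shows that it is at most $\Lambda(p^2+\gamma^2)$. With $\Phi_j=\mathbb EF_j^2+\gamma^2$, inequality (5) therefore yields

$$\Phi_{j+1}-\Phi_j\le\frac2R\big(4\Lambda\Phi_j+\gamma^2\big)\le\frac{10\Lambda}R\Phi_j.$$

Thus $\Phi_j\le(1+x)^j\Phi_0$ for $j\le t$, where $x=10\Lambda/R$.

Now $Pf(\omega)$ is the average of $F_t(\omega_A)$ over the $t$-element sets $A\subseteq[R]$. Let $A,A'$ be two independent uniform such sets. Conditioning on their shared coordinates gives

$$\|Pf\|^2=\mathbb E_{A,A'}\|F_{|A\cap A'|}\|^2\le\Phi_0\,\mathbb E(1+x)^{|A\cap A'|}.$$

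A fixed set of $i$ positions lies in $A'$ with probability at most $(t/R)^i$. Expanding the power over the subsets of $A$, and using $t\le2\rho R$, we obtain

$$\mathbb E(1+x)^{|A\cap A'|}\le(1+xt/R)^t\le\exp(10\Lambda t^2/R^2)\le e^{40}.$$

Since $\Phi_0=\mu(T)^2+\gamma^2$, the lemma follows. ■
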